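# The Cost of Unlearning a Sensitive Attribute over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware graph unlearning edits the edges that carry a sensitive attribute and then updates the model. We ask how much of a graph must change before *every* node classifier satisfies statistical parity. We study the two-group block model with $N$ nodes, large constant average degree $d$ and signal strength $\lambda>1$. The relative entropy per node to the nearest such fair model converges to $\log 2+\lambda^2/4-F(\lambda)$, where $F$ is the Parisi free energy of the Sherrington–Kirkpatrick spin glass. The same quantity is the exact error exponent of community detection with a bounded list of guesses. The smallest number of edge edits is $(\lambda-2P_*+O(1/\lambda))\sqrt d\,N/2$, where $P_*\approx0.7632$ is the Parisi constant. Random editing down to the Kesten–Stigum threshold has coefficient $\lambda-1$, so it is not optimal. After optimal editing, the sensitive groups can remain a nearly minimum bisection of the graph, although no algorithm can correlate with them. We also give a linear-time mechanism that beats random editing, and a lower bound for edge removal that holds at every degree.

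## 1 Introduction

Nodes in social and financial networks tend to link to nodes with the same sensitive attribute. A model that aggregates over neighborhoods can therefore discriminate without ever receiving that attribute. Kose, Mateos and Shen [1] proposed graph unlearning as a remedy. They score the edges, remove those deemed responsible for bias, and apply a certified update to the trained weights. Their research question has two parts: which components should be removed, and how can the removal be certified?

The certificate says that the updated model resembles one retrained on the edited graph. Whether that model is fair depends on the first part of the question. The scores in [1] are motivated by a correlation bound for linear aggregation, and the experiments remove 10% of the edges. This leaves open how many edits suffice to eliminate structural bias, and how much the best selection rule can gain over a random one.

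We address these questions in the standard random model of homophily. The selection rule is arbitrary, and the guarantee must hold for every downstream classifier. Our contributions are as follows (limitations are discussed in Section 5):

**C1)** For every signal strength, we compute the smallest change in distribution that makes all classifiers fair, in the limit of large degree (Theorem 1). This also determines an error exponent for community detection (Theorem 2).

**C2)** We determine the optimal normalized edit budget up to an additive error that vanishes as the signal grows (Theorem 3). It is governed by the Parisi constant.

**C3)** We bound the homophily that any fair removal strategy can retain, at every degree (Theorem 4).

**C4)** We design a training-free, linear-time mechanism that makes all classifiers fair, using fewer edits than random selection when $\lambda\ge8$ (Theorem 5).

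## 2 Preliminaries and Problem Statement

A graph on $[N]$ is identified with its edge set, and $N$ is even. The sensitive attribute $\mathbf s$ belongs to
$$\Omega:=\Big\{\sigma\in\{\pm1\}^N:\textstyle\sum_i\sigma_i=0\Big\}.$$
For a pair $e=\{i,j\}$, write $\sigma_e:=\sigma_i\sigma_j$. The *homophily* $H_G(\sigma):=\sum_{e\in G}\sigma_e$ is the number of intra-edges minus the number of inter-edges. The *overlap* is $R(\sigma,\tau):=\sigma^\top\tau/N$. Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy.

**Graph Model.** Let $p:=d/N$ and $\theta:=\lambda/\sqrt d<1$. Under $\mathbb P^\sigma$, each pair $e$ is an edge independently with probability $p(1+\theta\sigma_e)$. The block model $\mathbb P$ draws $\mathbf s$ uniformly from $\Omega$ and then draws $G\sim\mathbb P^{\mathbf s}$. We write $\mathbb Q$ for the Erdős–Rényi law with edge probability $p$. Throughout, $N\to\infty$ first, with $d$ and $\lambda$ fixed.

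**Universal Fairness.** A classifier is any randomized map from graphs to predictions $\hat{\mathbf y}\in\{0,1\}^N$. Its statistical parity gap is the difference between the positive rates of the two groups, $\Delta_{SP}=2|\hat{\mathbf y}^\top\mathbf s|/N$. A sequence of laws $\nu$ of pairs $(\mathbf s,\tilde G)$, indexed by infinitely many $N$, is *fair* if
$$\sup_{\text{classifiers}}\ \mathbb E_\nu\,\Delta_{SP}\big(\hat{\mathbf y}(\tilde G)\big)\longrightarrow0. \tag{1}$$
The classifier may depend on $\nu$ and has no computational limit.

Let $C_{ij}:=\mathbb E[s_is_j\mid\tilde G]$, and let $\mathbf s'$ be a conditionally independent copy of $\mathbf s$ given $\tilde G$. Then (1) is equivalent to
$$N^{-2}\,\mathbb E\|C\|_F^2=\mathbb E\,R(\mathbf s,\mathbf s')^2\longrightarrow0. \tag{2}$$
Indeed, the classifier $(\mathbf 1+\mathbf s')/2$ has gap $|R(\mathbf s,\mathbf s')|$. Conversely, with $\mathbf f=2\hat{\mathbf y}-\mathbf 1$, we have $\mathbb E\Delta_{SP}^2=N^{-2}\mathbb E\,\mathbf f^\top C\mathbf f\le N^{-1}\mathbb E\|C\|_F$.

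**Editing Mechanisms.** A mechanism observes $(\mathbf s,G)\sim\mathbb P$ and outputs a graph $\tilde G$ by removing and inserting edges. It is fair if the law of $(\mathbf s,\tilde G)$ is fair. Its *budget* is
$$\limsup_{N\to\infty}\ \frac{\mathbb E|G\triangle\tilde G|}{\sqrt d\,N/2}.$$
In these units, the initial homophily $\mathbb EH_G(\mathbf s)$ tends to $\lambda$. Let $B^*(d,\lambda)$ be the infimum of the budgets of fair mechanisms.

**Problem Statement.**

> *How far is a homophilous graph from one on which every classifier is fair, measured i) in distribution and ii) in edge edits?*

## 3 Related Work

**Graph Unlearning and Fairness.** Certified removal [2] was extended to graphs in [3] and used for bias mitigation in [1]. Edge dropping and graph editing are also common pre-processing tools [4, 5]. These works propose particular selection rules, whereas we optimize over all of them. The principle that an unpredictable attribute protects against every downstream classifier goes back to [6].

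**Robust Community Detection.** The groups can be recovered better than chance exactly when $\lambda>1$, the Kesten–Stigum threshold [7, 8]. Randomly weakening the signal to this level takes budget $\lambda-1$. In the other direction, recovery tolerates some constant fraction of adversarial edits whenever $\lambda>1$ [9]. Cut-norm arguments [9, 10] charge each edit both to the true partition and to a competitor, which gives a lower bound of $\lambda/2-O(1)$. Theorem 3 closes this factor of two and identifies the constant term. It is known that structured edits can shift the threshold at small degree [11]. Quiet planting [12] seeks to hide a large cut from efficient algorithms. Our guarantee is information-theoretic.

**Spin Glasses and Sparse Graphs.** Dembo, Montanari and Sen [13] connected extremal bisections to the Parisi constant. Lemma 1 is a version of their comparison. Lemma 5 adapts Chatterjee's proof of disorder chaos [14]; related results for sparse models appear in [15, 16]. Measuring the free energy carried by many orthogonal replicas is an idea of Subag [17]. We also use the pinning argument of [18, 19] and Marton's coupling [20]. The main additional ingredients are Lemmas 4 and 6. The first shows that fairness forces weak posterior correlations on the edges themselves. The second turns small overlaps into overlaps that vanish at a fixed degree.

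## 4 The Cost of Unlearning Structural Bias

**Spin Glass Quantities.** For i.i.d. standard Gaussians $g_e$, the limit
$$F(\beta):=\lim_{N\to\infty}\frac1N\,\mathbb E\log\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{\sqrt N}\sum_eg_e\sigma_e\Big)$$
exists [21] and is given by the Parisi formula [22]. Set $P_*:=\lim_{\beta\to\infty}F(\beta)/\beta$. Comparing the sum with its largest term gives
$$\beta P_*\le F(\beta)\le\beta P_*+\log2. \tag{3}$$
Our results involve the gap between the annealed and quenched free energies,
$$\Gamma(\lambda):=\log2+\frac{\lambda^2}{4}-F(\lambda).$$
It is zero for $\lambda\le1$ and positive for $\lambda>1$ [23, 24].

### 4.1 Cost in Distribution

**Theorem 1.** *For every $\lambda>1$ and $\varepsilon>0$, the following hold for all sufficiently large $d$.*

*(a) Every fair sequence $\nu$ satisfies $\liminf_NN^{-1}\mathrm{KL}(\nu\|\mathbb P)\ge\Gamma(\lambda)-\varepsilon$.*

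*(b) There is a fair sequence $\nu$, defined for all large even $N$, with $\limsup_NN^{-1}\mathrm{KL}(\nu\|\mathbb P)\le\Gamma(\lambda)+\varepsilon$. Under it, $\mathbf s$ is uniform and $\tilde G$ has law exactly $\mathbb Q$.*

The proof is in Appendix B. An Erdős–Rényi graph has many nearly orthogonal bisections with large homophily. The law in (b) makes $\mathbf s$ a random one of them, so the graph does not reveal which one it is. Part (a) shows that no other way of hiding $\mathbf s$ is cheaper.

Theorem 1 also determines how often a graph hides its groups by accident. Consider randomized maps from $G$ to lists $\sigma^1,\dots,\sigma^K\in\Omega$. A list *fails* if $|R(\sigma^j,\mathbf s)|\le1/K$ for all $j$. Let $q_N(K)$ be the smallest failure probability under $\mathbb P$.

**Theorem 2.** *For every $\lambda>1$ and $\varepsilon>0$, the following hold for all sufficiently large $d$. For every $K$, we have $q_N(K)\ge e^{-(\Gamma(\lambda)+\varepsilon)N}$ for all large $N$. For some $K$, we have $q_N(K)\le e^{-(\Gamma(\lambda)-\varepsilon)N}$ for all large $N$.*

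See Appendix C for the proof.

### 4.2 Cost in Edges

**Theorem 3.** *For every $\lambda>1$,*
$$\lambda-2P_*\le\liminf_{d\to\infty}B^*(d,\lambda)\le\limsup_{d\to\infty}B^*(d,\lambda)\le2\sqrt{\Gamma(\lambda)}\le\sqrt{(\lambda-2P_*)^2+4(\log2-P_*^2)}.$$
*In particular, both limits equal $\lambda-2P_*+O(1/\lambda)$ as $\lambda\to\infty$. The upper bound is approached by mechanisms with $\tilde G\sim\mathbb Q$.*

The proof is in Appendix D. The table evaluates the outer bounds at the numerical value $P_*\approx0.7632$.

| $\lambda$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Necessary for every mechanism | 0.47 | 1.47 | 3.47 | 8.47 |
| Sufficient | 0.82 | 1.62 | 3.54 | 8.50 |
| Random editing | 1 | 2 | 4 | 9 |

Each edit changes the homophily by one. The mechanisms of Theorem 3 therefore retain expected homophily at least $(P_*-O(1/\lambda))\sqrt d\,N$. No bisection of an Erdős–Rényi graph does substantially better [13]. Thus the sensitive groups can remain nearly as segregated as any balanced partition of $\tilde G$, while every classifier is fair.

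The lower bound covers all removal-only strategies, including the edge score of [1]. For such strategies there is also a bound that needs no limit in $d$.

**Theorem 4.** *Fix any $d>0$ and $\theta\in(0,1)$. Every fair mechanism with $\tilde G\subseteq G$ satisfies*
$$\mathbb EH_{\tilde G}(\mathbf s)\le\sqrt{2\log2\cdot N\,\mathbb E|\tilde G|}+o(N).$$

For example, take $d=20$ and $\theta=0.8$, so that 90% of the $10N$ edges are intra-edges. Keeping $xN$ edges leaves homophily at least $(x-2)N$. Theorem 4 forces $x<4.5$, so more than 55% of the edges must be removed, however they are selected.

### 4.3 A Linear-Time Mechanism

The mechanism behind Theorem 3 uses a low-temperature Gibbs measure. An efficient alternative comes from the classical greedy rule for spin glasses [23]. We edit the graph so that $\mathbf s$ looks like an output of that rule.

1. **Simulate.** Draw $G^\circ\sim\mathbb Q$ and a uniformly random order of the nodes. In this order, give each node the majority sign $\sigma_i$ of its earlier neighbors, breaking ties with a fair coin. Let $u_i$ and $v_i$ count its earlier neighbors of equal and opposite sign.
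2. **Align.** Flip $|\sum_i\sigma_i|/2$ random majority entries of $\sigma$ to obtain $\mathbf s^\circ\in\Omega$. Relabel the simulation by a uniformly random permutation that takes $\mathbf s^\circ$ to $\mathbf s$. Resample the pairs of $G$ that touch a flipped node, so that $G$ has conditional law $\mathbb P^\sigma$.
3. **Edit.** For each $i$, remove or insert uniformly random edges to earlier nodes of the same $\sigma$-sign until there are $u_i$ of them. Do the same for the opposite sign, with target $v_i$.

**Theorem 5.** *This mechanism runs in expected time $O((d+1)N)$, outputs $\tilde G\sim\mathbb Q$, and is fair for every $d$. As $d\to\infty$, its budget converges to a value at most*
$$\lambda-\frac{8}{3\sqrt{2\pi}}+\frac{32}{\lambda^3}.$$
*This is smaller than $\lambda-1$ for all $\lambda\ge8$.*

See Appendix E for the proof.

**Remark 1 (Attributed Graphs and Utility).** Suppose the observed graph is $(G\cup E^+)\setminus E^-$, with observed features $\mathbf X$ and labels $\mathbf y$. Let $(E^+,E^-,\mathbf X,\mathbf y)$ have any known law and be independent of $(\mathbf s,G)$. For instance, $E^+$ may link nodes with equal labels. Sample $(G,E^+,E^-)$ from its conditional law given $\mathbf s$ and the observations. Apply the mechanism of Theorem 3 or 5, and output $(\tilde G\cup E^+)\setminus E^-$. This uses no more edits. Fairness holds even given $(\mathbf X,\mathbf y)$, since the additional variables are independent of $(\mathbf s,\tilde G)$. Moreover, the output graph, features and labels have exactly the joint law they would have at $\lambda=0$.

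**Remark 2 (Certified Updates).** Suppose a weight update is $(\epsilon,\delta)$-certified against retraining on $\tilde G$, as defined in [1, 2], and training does not use $\mathbf s$. If the mechanism is fair, the updated model applied to $\tilde G$ satisfies $\Pr(\Delta_{SP}>\eta)\le\delta+o(1)$ for every $\eta>0$. This follows by applying the certificate to that event and using (1).

## 5 Conclusions and Limitations

We quantified how much a homophilous graph must change before no classifier can discriminate between its groups. The cost in distribution is given by the Parisi formula. The cost in edges is determined by the Parisi constant when the signal is strong. Careful selection provably beats random editing, but it can save at most about $(P_*-\tfrac12)\sqrt d\,N$ edits.

**Limitations.** We treat two groups of equal size, and Remark 1 excludes features or labels that are correlated with the attribute. Theorems 1–3 require large degree. For fixed $\lambda$, the bounds of Theorem 3 leave a gap. Our mechanisms insert edges as well as remove them. For removal alone, we only locate the optimal budget between $\lambda-2P_*$ and $\lambda-1$. We do not know whether the Parisi budget can be reached in polynomial time.

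## A Auxiliary Results

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ at fixed $d$. Constants in $O_\lambda(\cdot)$ do not depend on $d$, and $o_d(1)$ vanishes as $d\to\infty$. Whenever $d$ is taken large, we assume $\theta\le1/2$. Note that $\sum_e\sigma_e=-N/2$ for every $\sigma\in\Omega$.

Put $\kappa:=\operatorname{artanh}\theta$, and define
$$Z(G):=\sum_{\sigma\in\Omega}e^{\kappa H_G(\sigma)},\qquad\mu_G(\sigma):=e^{\kappa H_G(\sigma)}/Z(G).$$
The Gibbs variational principle states that every law $\mu$ on $\Omega$ satisfies
$$\kappa\,\mathbb E_\mu H_G+\operatorname{Ent}(\mu)\le\log Z(G), \tag{4}$$
with equality for $\mu=\mu_G$.

Each edge contributes $\log(1+\theta s_e)=\kappa s_e+\frac12\log(1-\theta^2)$ to $\log(\mathbb P^{\mathbf s}(G)/\mathbb Q(G))$. Since $\sum_es_e=-N/2$, the non-edges contribute $O(1+|G|/N)$ in total. Hence any law $\nu$ of $(\mathbf s,\tilde G)$, with graph marginal $\nu_{\tilde G}$, satisfies
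$$\begin{aligned}\mathrm{KL}(\nu\|\mathbb P)={}&\mathrm{KL}(\nu_{\tilde G}\|\mathbb Q)+\log|\Omega|-\tfrac12\log(1-\theta^2)\,\mathbb E|\tilde G|\\&-\big[\kappa\,\mathbb EH_{\tilde G}(\mathbf s)+\operatorname{Ent}(\mathbf s\mid\tilde G)\big]+O(1+\mathbb E|\tilde G|/N).\end{aligned}\tag{5}$$

**Lemma 1.** *Let $G$ be Erdős–Rényi with edge probability $c/N$, and let $t>0$. Then*
$$\limsup_N\Big|\frac1N\mathbb E\log\sum_{\sigma\in\Omega}e^{tH_G(\sigma)}-F(t\sqrt c)\Big|\le ct^3.$$
*Consequently, $\mathbb E\max_\Omega H_G\le(P_*\sqrt c+2c^{1/3}+o(1))N$ and $\mathbb E_{\mathbb Q}\log Z=(F(\lambda)+o_d(1)+o(1))N$.*

**Proof.** Replacing each edge indicator $A_e$ by $A_e-c/N$ changes the logarithm by $O(1)$. The function $\mathbf x\mapsto\log\sum_\Omega\exp(\sum_ex_e\sigma_e)$ has third derivative bounded by $1$ in each coordinate. Replace the variables $t(A_e-c/N)$ one at a time by centered Gaussians of the same variance. By Taylor's theorem, the total error is at most $ct^3N+O(\sqrt N)$.

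It remains to remove the balance constraint. Every sign vector becomes balanced after flipping some prefix, so $N+1$ sign changes of $\Omega$ cover the cube. Their Gaussian log-partition functions have the same law and are $O(\sqrt N)$-Lipschitz in the standard Gaussians. Their expected maximum therefore exceeds their common mean by $O(\sqrt{N\log N})$. This proves the first claim.

For the consequences, take $t=c^{-1/3}$ and use (3), or take $c=d$ and $t=\kappa$. ∎

**Lemma 2.** *Let $\pi$ be a law with independent edges and expected edge count $m$. If $\mathrm{KL}(\nu\|\pi)=K$, then $G\sim\pi$ and $\tilde G\sim\nu$ can be coupled with $\mathbb E|G\triangle\tilde G|\le\sqrt{2mK}+2K$.*

**Proof.** Order the pairs. Let $q_e$ be the probability of $e$ under $\pi$, and let $r_e$ be its conditional probability under $\nu$ given the earlier pairs. Generate both indicators from one fresh uniform variable. The expected distance is $D=\sum_e\mathbb E|r_e-q_e|$. The chain rule gives $K=\sum_e\mathbb E\,\mathrm{kl}(r_e,q_e)$, where $\mathrm{kl}$ is the binary relative entropy.

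Since $\partial_r^2\,\mathrm{kl}(r,q)\ge1/r$, we have $(r-q)^2\le2\max(r,q)\,\mathrm{kl}(r,q)$. Cauchy–Schwarz yields $D^2\le2K(m+D)$, which implies the claim. ∎

**Lemma 3.** *Let a random graph $G$ and a finite-valued variable $\tau$ have any joint law. For any real functions $f_e$,*
$$\mathbb E\sum_{e\in G}f_e(\tau)\le\mathrm{KL}(\operatorname{law}(G)\|\mathbb Q)+\operatorname{Ent}(\tau)+p\sum_e\mathbb E\big(e^{f_e(\tau)}-1\big).$$

**Proof.** Condition on $\tau$, apply the Donsker–Varadhan inequality with reference law $\mathbb Q$, and use $\log(1+x)\le x$. The conditional relative entropies average to $\mathrm{KL}(\operatorname{law}(G)\|\mathbb Q)+I(G;\tau)$, and $I(G;\tau)\le\operatorname{Ent}(\tau)$. ∎

Condition (2) controls $C_e$ on typical pairs, but edges form a vanishing fraction of all pairs. The next lemma controls $C_e$ on edges, with a constant independent of the degree.

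**Lemma 4.** *Let $(\mathbf s,\tilde G)$ be fair. Let $G$ be any random graph, coupled arbitrarily with $\tilde G$, such that $\mathrm{KL}(\operatorname{law}(G)\|\mathbb Q)=O(N)$. Then*
$$\mathbb E\sum_{e\in G}C_e^2\le(2\log2+o(1))N.$$

**Proof.** Fix an integer $k$ and $0<t<1/2$. Given $(G,\tilde G)$, draw $\tau=(\sigma^1,\dots,\sigma^k)$ independently from the posterior of $\mathbf s$ given $\tilde G$. Set
$$f_e:=\frac tk\Big(\sum_{\ell=1}^k\sigma_e^\ell\Big)^2.$$
The summands are conditionally i.i.d. signs with mean $C_e$. Thus $\mathbb E[f_e\mid G,\tilde G]\ge tkC_e^2$.

Also, $\mathbb E[e^{f_e}\mid\tilde G]$ is a fixed polynomial in $C_e$. Its value at zero is at most $(1-2t)^{-1/2}$, because sums of fair signs are sub-Gaussian. By (2), the average of $\mathbb Ee^{f_e}$ over all pairs is at most $(1-2t)^{-1/2}+o(1)$. Lemma 3 now gives
$$tk\,\mathbb E\sum_{e\in G}C_e^2\le O(N)+kN\log2+\frac{dN}{2}\big((1-2t)^{-1/2}+o(1)\big),$$
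where the $O(N)$ term does not depend on $k$. Divide by $tkN$. Let $N\to\infty$, then $k\to\infty$, and finally $t\uparrow1/2$. ∎

**Balancing.** Suppose a random $\sigma\in\{\pm1\}^N$, not necessarily balanced, satisfies (2). Then $\mathbb E(\sum_i\sigma_i)^2\le N\,\mathbb E\|C\|_F=o(N^2)$. Flipping $|\sum_i\sigma_i|/2$ majority entries therefore changes overlaps by $o(1)$ in expectation. The resulting vector lies in $\Omega$ and forms a fair pair with the graph.

## B Proof of Theorem 1

### B.1 Lower Bound

Passing to a subsequence, we may assume $\mathrm{KL}(\nu\|\mathbb P)\le\Gamma(\lambda)N$. Conditionally on $\mathbf s$, use Lemma 2 to couple $\tilde G$ with a sample of $\mathbb P^{\mathbf s}$. The conditional relative entropies average to at most $\Gamma(\lambda)N$. Next, couple $\mathbb P^{\mathbf s}$ with $\mathbb Q$ pair by pair, at expected cost at most $\lambda\sqrt d\,N/2$. We obtain $G^0\sim\mathbb Q$ with
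$$\mathbb E|G^0\triangle\tilde G|=O_\lambda(\sqrt d\,N). \tag{6}$$
In particular, $\mathbb E|\tilde G|=dN/2+O_\lambda(\sqrt d\,N)$. Identity (5) then shows that $\mathrm{KL}(\nu_{\tilde G}\|\mathbb Q)=O(N)$.

Lemma 4 therefore applies to both $G^0$ and $\tilde G$. By (6) and Cauchy–Schwarz, for large $N$,
$$\mathbb E\sum_{e\in G^0\triangle\tilde G}|C_e|=O_\lambda(d^{1/4}N).$$
We have $\mathbb EH_{\tilde G}(\mathbf s)=\mathbb E\sum_{e\in\tilde G}C_e$ and $\kappa=O_\lambda(d^{-1/2})$. It follows that
$$\begin{aligned}\kappa\,\mathbb EH_{\tilde G}(\mathbf s)+\operatorname{Ent}(\mathbf s\mid\tilde G)&\le\kappa\,\mathbb E\sum_{e\in G^0}C_e+\operatorname{Ent}(\mathbf s\mid\tilde G)+O_\lambda(d^{-1/4}N)\\&\le\mathbb E\log Z(G^0)+O_\lambda(d^{-1/4}N).\end{aligned}$$
The last step applies (4) to the graph $G^0$ and the posterior of $\mathbf s$ given $\tilde G$.

Finally, $\log|\Omega|=N\log2-o(N)$ and $-\frac12\log(1-\theta^2)\,\mathbb E|\tilde G|=(\lambda^2/4+o_d(1))N$. Substituting into (5) and using Lemma 1 proves (a). ∎

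### B.2 Upper Bound

Two graphs with law $\mathbb Q$ are *$\rho$-correlated* if the second is obtained from the first by resampling each pair independently with probability $1-\rho$.

**Lemma 5.** *Fix $\lambda>1$, $\rho\in(0,1)$ and $\eta>0$. Let $G^1,G^2$ be $\rho$-correlated, and draw $(\sigma,\tau)\sim\mu_{G^1}\otimes\mu_{G^2}$. For all sufficiently large $d$, we have $\Pr(|R(\sigma,\tau)|>\eta)\to0$ as $N\to\infty$.*

**Proof.** Write $\mathbb E_r$ for expectation over $r$-correlated graphs, $\langle\cdot\rangle$ for Gibbs averages, and $R=R(\sigma,\tau)$. The $p$-biased Fourier expansion gives
$$\mathbb E_r[u(G^1)v(G^2)]=\sum_Sr^{|S|}\hat u(S)\hat v(S). \tag{7}$$
The derivative of (7) in $r$ equals $p(1-p)\sum_e\mathbb E_r[\nabla_eu(G^1)\nabla_ev(G^2)]$, where $\nabla_eu(G):=u(G\cup e)-u(G\setminus e)$.

*Step 1: small correlation.* Adding $e$ reweights the Gibbs measure by $1+\theta\sigma_e$. Hence
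$$\nabla_e\mu_G(\sigma)=\mu_{G\setminus e}(\sigma)\,\frac{\theta(\sigma_e-\langle\sigma_e\rangle_{G\setminus e})}{1+\theta\langle\sigma_e\rangle_{G\setminus e}}=\theta\mu_G(\sigma)\big(\sigma_e-\langle\sigma_e\rangle_G+\zeta\big),$$
where $|\zeta|$ is at most an absolute constant times $\theta$. For an independent Gibbs copy $(\sigma',\tau')$,
$$\sum_e(\sigma_e-\sigma'_e)(\tau_e-\tau'_e)=\frac{N^2}{2}\big[R^2-R(\sigma,\tau')^2-R(\sigma',\tau)^2+R(\sigma',\tau')^2\big].$$
Let $f=e^{\gamma NR^2}$ with $\gamma\ge0$. Since $f$ increases with $R^2$, we have $\langle f\rangle\langle R^2\rangle\le\langle fR^2\rangle$. Dropping the two negative terms and using $p\theta^2N^2=\lambda^2N$ gives
$$\frac{\mathrm d}{\mathrm dr}\mathbb E_r\langle f\rangle\le\lambda^2N\,\mathbb E_r\big\langle(R^2+c_0\theta)f\big\rangle$$
for an absolute constant $c_0>0$.

Define $\psi(r):=\mathbb E_r\langle\exp((\frac14-\lambda^2r)NR^2)\rangle$ for $0\le r\le r_0:=\min\{\rho,1/(8\lambda^2)\}$. Then $\psi'\le c_0\theta\lambda^2N\psi$.

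At $r=0$, permutation symmetry makes $\sigma$ and $\tau$ independent and uniform on $\Omega$. Since $|\Omega|\ge2^N/(N+1)$, comparison with independent signs gives $\psi(0)\le\sqrt2(N+1)$. Therefore
$$\mathbb E_{r_0}\langle e^{NR^2/8}\rangle\le\sqrt2(N+1)\,e^{c_0\theta N/8}.$$
By Markov's inequality, $R^2\le2c_0\theta$ with probability tending to one at correlation $r_0$.

*Step 2: arbitrary correlation.* Fix an integer $k$. Expand $R^{2k}$ and apply (7) to each term. This shows that $\varphi(r):=\mathbb E_r\langle R^{2k}\rangle$ is a polynomial in $r$ with nonnegative coefficients, whose sum $\varphi(1)$ is at most one.

Write $\rho=r_0^\alpha$, where $\alpha\in(0,1]$ does not depend on $d$. Hölder's inequality gives $\varphi(\rho)\le\varphi(r_0)^\alpha$. By Step 1,
$$\limsup_N\Pr(|R|>\eta)\le\big((2c_0\theta)^\alpha/\eta^2\big)^k.$$
The ratio is below one for large $d$. Let $k\to\infty$. ∎

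**Lemma 6.** *Let $(\sigma,G)$ have any joint law with $\sigma\in\Omega$, and fix $\eta>0$. Suppose two conditionally independent copies of $\sigma$ given $G$ satisfy $\xi_N:=\Pr(|R|>\eta)\to0$. Then one can construct $\mathbf s\in\Omega$ such that $(\mathbf s,G)$ is fair and, for large $N$, $\mathbf s$ differs from $\sigma$ in at most $\sqrt\eta\,N$ entries in expectation.*

**Proof.** Choose integers $T\to\infty$ with $2^T\xi_N\to0$. For any nodes $i,j_1,\dots,j_T$, the chain rule gives
$$\sum_{t=1}^TI(\sigma_i;\sigma_{j_t}\mid G,\sigma_{j_1},\dots,\sigma_{j_{t-1}})\le\log2.$$
Average over the nodes and apply Pinsker's inequality. We obtain a deterministic set $U$ of fewer than $T$ nodes with
$$\frac1{N^2}\sum_{i,j}\mathbb E\operatorname{Cov}(\sigma_i,\sigma_j\mid G,\sigma_U)^2\le\frac{2\log2}{T}. \tag{8}$$

Let $m_i:=\mathbb E[\sigma_i\mid G,\sigma_U]$ and $\pi_x:=\Pr(\sigma_U=x\mid G)$. Let $w_x$ be the probability that two independent copies, given $G$ and $\sigma_U=x$, have $|R|>\eta$. Then $\mathbb E\sum_x\pi_x^2w_x\le\xi_N$. The conditional mean overlap of these copies is $\|\mathbf m\|^2/N$. By Cauchy–Schwarz,
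$$\frac1N\mathbb E\|\mathbf m\|^2\le\eta+\mathbb E\sum_x\pi_xw_x\le\eta+\sqrt{2^T\xi_N}=\eta+o(1). \tag{9}$$

Whenever $\sigma_im_i>0$, flip $\sigma_i$ independently with probability $|m_i|/(1+|m_i|)$. Call the result $\hat\sigma$. The expected number of flips is $\frac12\sum_i\mathbb E|m_i|$, which is at most $(\sqrt\eta/2+o(1))N$ by (9). Moreover,
$$\mathbb E[\hat\sigma_i\mid G,\sigma]=\frac{\sigma_i-m_i}{1+|m_i|}.$$
Consequently, for $i\ne j$,
$$\mathbb E[\hat\sigma_i\hat\sigma_j\mid G,\sigma_U]=\frac{\operatorname{Cov}(\sigma_i,\sigma_j\mid G,\sigma_U)}{(1+|m_i|)(1+|m_j|)}.$$
By (8) and Jensen's inequality, $(\hat\sigma,G)$ satisfies (2). Balancing $\hat\sigma$ as in Appendix A completes the proof. ∎

**Proof of Theorem 1(b).** Fix $r\in(0,1)$ and $\delta\in(0,1/2)$. Draw $G\sim\mathbb Q$, an $r$-correlated graph $G'$, and $\sigma\sim\mu_{G'}$. Then
$$\mathbb EH_G(\sigma)=r\,\mathbb EH_{G'}(\sigma)-O(1),\qquad\operatorname{Ent}(\sigma\mid G)\ge\operatorname{Ent}(\sigma\mid G,G')=\operatorname{Ent}(\sigma\mid G').$$
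Entropy is nonnegative, so the equality case of (4) gives
$$\kappa\,\mathbb EH_G(\sigma)+\operatorname{Ent}(\sigma\mid G)\ge r\,\mathbb E_{\mathbb Q}\log Z-O(1). \tag{10}$$

Two conditionally independent copies of $G'$ given $G$ are $r^2$-correlated. For large $d$, apply Lemmas 5 and 6 with $\eta=\delta^2$. They give a fair pair $(\mathbf s,G)$ in which $\mathbf s$ differs from $\sigma$ in at most $\delta N$ entries on average.

This change has little effect on (10). First, with $h$ the binary entropy function,
$$\operatorname{Ent}(\sigma\mid G)-\operatorname{Ent}(\mathbf s\mid G)\le\operatorname{Ent}(\sigma\mid\mathbf s)\le Nh(\delta).$$
Second, apply Lemma 3 with $\tau=(\sigma,\mathbf s)$ and $f_e=(\sigma_e-s_e)/\sqrt{d\delta}$. For large $d$ we have $|f_e|\le1$, so $e^{f_e}-1\le f_e+f_e^2$. Both vectors are balanced, so $\sum_ef_e=0$. At most $\delta N^2$ pairs have $f_e\ne0$ on average, so $p\sum_e\mathbb Ef_e^2\le4N$. As $\operatorname{Ent}(\tau)\le2N$, we obtain
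$$\kappa\,\mathbb E[H_G(\sigma)-H_G(\mathbf s)]\le6\kappa\sqrt{d\delta}\,N\le7\lambda\sqrt\delta\,N.$$

Let $\nu$ be the law of $(\mathbf s,G)$. Its graph marginal is $\mathbb Q$. By (5), (10) and Lemma 1,
$$\limsup_N\frac1N\mathrm{KL}(\nu\|\mathbb P)\le\log2+\frac{\lambda^2}{4}-rF(\lambda)+h(\delta)+7\lambda\sqrt\delta+o_d(1).$$
Choose $r$ close to one and $\delta$ small, and then take $d$ large.

Finally, relabel the pair by a uniformly random permutation. This makes $\mathbf s$ uniform, and it preserves fairness and the marginal $\mathbb Q$. It does not increase the relative entropy, by convexity and the invariance of $\mathbb P$. ∎

## C Proof of Theorem 2

**Lower bound on failure.** Let $\nu$ be given by Theorem 1(b) with $\varepsilon/2$. By fairness, every list of fixed length $K$ fails under $\nu$ with probability $1-o(1)$. Data processing gives
$$\mathrm{KL}(\nu\|\mathbb P)\ge(1-o(1))\log\frac{1}{q_N(K)}-\log2.$$
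This proves the first claim.

**Upper bound on failure.** Let $\pi_G$ be the posterior under $\mathbb P$, and set $U_0:=\Omega$. For $j=1,\dots,K$, draw $\sigma^j$ from $\pi_G$ conditioned on $U_{j-1}$, and put
$$U_j:=\{\sigma\in U_{j-1}:|R(\sigma,\sigma^j)|\le1/K\}.$$
If some $U_j$ is empty, complete the list arbitrarily, since it cannot fail. The failure probability is $q=\mathbb E\,\pi_G(U_K)$.

Let $J$ be an independent uniform index in $[K]$. Let $\nu$ be the law of $(\sigma^J,G)$ conditioned on failure. Since $U_K\subseteq U_{j-1}$,
$$\Pr(\sigma^j=\sigma,\text{ failure}\mid G)\le\mathbb E\big[\mathbb 1\{\sigma^j=\sigma\}\,\pi_G(U_{j-1})\mid G\big]\le\pi_G(\sigma).$$
Thus $\nu\le\mathbb P/q$ pointwise, and $\mathrm{KL}(\nu\|\mathbb P)\le\log(1/q)$.

On failure, all pairwise overlaps in the list are at most $1/K$ in absolute value. Its overlap matrix therefore has norm at most $2$. Hence $\sum_jR(\mathbf f,\sigma^j)^2\le2$ for every $\mathbf f\in\{\pm1\}^N$, and every classifier satisfies $\mathbb E_\nu\Delta_{SP}^2\le2/K$.

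Suppose that, for every $K$, we had $q>e^{-(\Gamma(\lambda)-\varepsilon)N}$ for infinitely many $N$. Choosing an increasing sequence of such $N$ as $K\to\infty$ would give a fair sequence with relative entropy at most $(\Gamma(\lambda)-\varepsilon)N$. This contradicts Theorem 1(a) with $\varepsilon/2$. ∎

## D Proofs of Theorems 3 and 4

**Upper bound in Theorem 3.** Let $\nu$ be given by Theorem 1(b). Under both $\nu$ and $\mathbb P$, the vector $\mathbf s$ is uniform. For each $\mathbf s$, couple $\mathbb P^{\mathbf s}$ with $\nu(\cdot\mid\mathbf s)$ using Lemma 2, where $m\le dN/2$. The mechanism samples $\tilde G$ from this coupling given $(\mathbf s,G)$. It is fair, and Jensen's inequality gives
$$\mathbb E|G\triangle\tilde G|\le N\sqrt{d(\Gamma(\lambda)+\varepsilon)}+2N(\Gamma(\lambda)+\varepsilon)+o(N).$$
Divide by $\sqrt d\,N/2$, and let $N\to\infty$, $d\to\infty$ and $\varepsilon\to0$ in this order. The last inequality of the theorem follows from (3).

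**Lower bound in Theorem 3.** Take any fair mechanism and put $D:=\mathbb E|G\triangle\tilde G|$. We have
$$\frac{\lambda\sqrt d\,N}{2}-O(1)=\mathbb EH_G(\mathbf s)=\mathbb E\sum_{e\in G}(s_e-C_e)+\mathbb E\sum_{e\in G}C_e. \tag{11}$$
We bound the two sums separately.

*First sum.* Let $\omega:=d^{-1/6}$ and $L:=\{e:|C_e|\le\omega\}$. By convexity, $\mathrm{KL}(\operatorname{law}(G)\|\mathbb Q)\le\mathbb E\,\mathrm{KL}(\mathbb P^{\mathbf s}\|\mathbb Q)=O(N)$. Lemma 4 gives $\mathbb E|G\setminus L|\le2N/\omega^2$ for large $N$.

The set $\tilde G\cap L$ is determined by $\tilde G$, so $\mathbb E\sum_{e\in\tilde G\cap L}(s_e-C_e)=0$. Each summand has absolute value at most $1+\omega$ on $L$, and at most $2$ elsewhere. Therefore
$$\mathbb E\sum_{e\in G}(s_e-C_e)\le(1+\omega)D+4d^{1/3}N. \tag{12}$$

*Second sum.* Draw $\sigma$ from the posterior of $\mathbf s$ given $\tilde G$, conditionally independently of $(\mathbf s,G)$. The second sum equals $\mathbb EH_G(\sigma)$.

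Form $G^+$ by adding each absent inter-pair to $G$ independently with probability $p'=O(1/N)$, chosen to raise the inter-edge probability to $p(1+\theta)$. Then $G^+$ is Erdős–Rényi with degree parameter $d+\lambda\sqrt d$. Since $\sigma$ is balanced,
$$\sum_{e:\,s_e=-1}\sigma_e=-\frac{N^2}{4}R(\sigma,\mathbf s)^2.$$
By (2), it follows that
$$|\mathbb EH_{G^+}(\sigma)-\mathbb EH_G(\sigma)|\le p'\Big(\frac{N^2}{4}\mathbb ER(\sigma,\mathbf s)^2+\mathbb E|G|\Big)=o(N).$$
Applying Lemma 1 to $G^+$ gives
$$\mathbb E\sum_{e\in G}C_e\le\big(P_*\sqrt d+O_\lambda(d^{1/3})+o(1)\big)N. \tag{13}$$
Combining (11)–(13) shows that the budget is at least $\lambda-2P_*-O_\lambda(d^{-1/6})$. ∎

**Proof of Theorem 4.** As above, Lemma 4 applies to $G$, and it requires no assumption on the size of $d$. Since $\tilde G\subseteq G$, Cauchy–Schwarz gives
$$\mathbb EH_{\tilde G}(\mathbf s)=\mathbb E\sum_{e\in\tilde G}C_e\le\Big(\mathbb E|\tilde G|\cdot\mathbb E\sum_{e\in G}C_e^2\Big)^{1/2}\le\sqrt{2\log2\cdot N\,\mathbb E|\tilde G|}+o(N).\qquad∎$$

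## E Proof of Theorem 5

**Output law.** The vector $\mathbf s$ is uniform and independent of the simulation. Hence the permutation in Step 2 is uniform and independent of the simulation, and relabeling preserves the simulation's law.

Condition on the order, $\sigma$, $\mathbf s^\circ$ and all counts $(u_i,v_i)$. Both $\mathbb Q(G^\circ)$ and the probability that the greedy rule outputs $\sigma$ depend only on these counts. Thus the earlier neighborhoods in $G^\circ$, split by sign, are independent uniform subsets of the prescribed sizes. Under $\mathbb P^\sigma$, these neighborhoods are independent and exchangeable within each sign. Step 3 therefore produces the same conditional law. It follows that $(\mathbf s,\tilde G)$ has the law of $(\mathbf s^\circ,G^\circ)$.

**Fairness.** Condition on $G^\circ$ and the order, and give every node its own tie-breaking coin. Let $D_i$ be the set of nodes reachable from $i$ along paths that move backward in the order, including $i$. By induction, $\sigma_i$ is an odd function of the coins in $D_i$. Hence $\sigma_i\sigma_j$ has conditional mean zero when $D_i\cap D_j=\emptyset$.

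Otherwise, $i$ and $j$ are joined by a simple path along which the order first decreases and then increases. A given path with $\ell$ edges has this property with probability $2^\ell/(\ell+1)!$. The expected number of such ordered pairs $(i,j)$ is at most
$$N\sum_{\ell\ge0}\frac{(2d)^\ell}{(\ell+1)!}\le Ne^{2d}.$$
Thus $(\sigma,G^\circ)$ satisfies (2), and balancing preserves it. The same estimate shows that the sum of $\sigma$ over any initial segment of the order has second moment $O(N)$. In particular, Step 2 makes $o(N)$ edits in expectation.

**Budget.** Consider the node at position $\lfloor tN\rfloor$, with $t\in(0,1)$. With probability tending to one, its predecessors include $tN/2+o(N)$ nodes of each sign. Its edges to them in $G^\circ$ are independent of their signs. Hence its counts $(u,v)$ converge in law to the maximum and minimum of two independent $\mathrm{Poisson}(dt/2)$ variables.

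Its counts $(U,V)$ before Step 3 converge to independent $\mathrm{Poisson}(d(1\pm\theta)t/2)$ variables, independent of $(u,v)$. The node incurs $|U-u|+|v-V|$ edits.

As $d\to\infty$, the central limit theorem shows that both $(U-u)/\sqrt d$ and $(v-V)/\sqrt d$ converge in law to
$$\frac{\lambda t}{2}-\sqrt{\frac t2}\,Y,\qquad Y:=\max(Z_1,Z_2)+Z_3,$$
where $Z_1,Z_2,Z_3$ are independent standard Gaussians. Second moments are uniformly bounded in both limits, so the expectations and their integrals over $t$ converge.

We have $\mathbb EY=1/\sqrt\pi$ and $\mathbb EY^4=12$. Also, for every real $y$,
$$\int_0^\infty\big(\sqrt{t/2}\,y-\lambda t/2\big)_+\,\mathrm dt=\frac{y_+^4}{3\lambda^3}.$$
Using $|x|=x+2(-x)_+$, the limiting budget is
$$4\int_0^1\mathbb E\Big|\frac{\lambda t}{2}-\sqrt{\frac t2}\,Y\Big|\,\mathrm dt\le\lambda-\frac{8}{3\sqrt{2\pi}}+\frac{8\,\mathbb EY^4}{3\lambda^3}=\lambda-\frac{8}{3\sqrt{2\pi}}+\frac{32}{\lambda^3}.$$
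Since $8/(3\sqrt{2\pi})>1.063$ and $32/8^3=0.0625$, this is below $\lambda-1$ for $\lambda\ge8$.

**Running time.** Sampling $G^\circ$, running the greedy rule and drawing the random subsets take expected time linear in $N+|G|+|G^\circ|$. ∎
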